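# Edge additions for polarization reduction: A short proof of NP-completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-cardinality edge addition problem (MinCEAP) asks for the fewest new edges that bring every member of a group of vertices within distance $D$ of some vertex outside the group. Interian, Moreno, and Ribeiro proved that its decision version is NP-complete, using two reductions and two exchange arguments. We give a one-step proof that needs no lemma. It uses a known construction, which adds an isolated vertex to an instance of the dominating set problem. The simplification is in the analysis: a direct count extracts a dominating set from an arbitrary solution, so no edge has to be rerouted. The proof applies already when $D=2$ and a single vertex lies outside the group. A separate short argument shows that the problem remains NP-complete on connected bipartite graphs for every fixed $D\ge 2$.

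*Keywords:* polarization; minimum-cardinality edge addition problem; dominating set; eccentricity; complexity

## 1. Motivation

In a polarized network, many members of a group are far from anyone who holds a different view. New links can shorten these distances, but a platform can expect to create only a few of them. Interian et al. (2021) modeled this situation by MinCEAP and solved it by integer programming. Their main theoretical result, which justifies this approach, is that the decision version is NP-complete.

Their proof passes through the problem of bounding the eccentricity of a vertex $s$. A lemma first shows that all added edges can be rerouted so as to end at $s$. A set covering instance is then encoded by its incidence graph and two extra vertices, and a second exchange moves the added edges from element vertices to set vertices. A final reduction leads from the eccentricity problem to MinCEAP.

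Related edge addition problems had been studied before. Li et al. (1992) showed that reaching diameter two with the fewest new edges is NP-hard, and related the approximability of diameter augmentation to that of the dominating set problem. Demaine and Zadimoghaddam (2010) gave a reduction from set covering for the single-source version. Frati et al. (2015) gave another reduction from set covering, with five classes of vertices, and observed that it also applies to the single-source version.

Two works are closest to ours, and the construction we use is theirs. Hoffmann et al. (2018, Theorem 1) added an isolated vertex to a dominating set instance to prove that improving the closeness centrality of a vertex is NP-hard. Their analysis depends on a rerouting lemma (their Lemma 1). Banik et al. (2025, Observation 33) used the same graph for dilation augmentation in a star metric. In that metric, edges at the center have length one and all others have length two, so dilation at most three means that every vertex is within two edges of the center. Their observation is thus, in different terms, the equivalence proved in Section 2.

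Both of these proofs take the neighbors of the new vertex as the dominating set. This works only for solutions of a special form, to which the general case must first be reduced. For example, take two isolated vertices $u,v$ and a new vertex $s$. Adding $(s,u)$ and $(u,v)$ is an optimal way of bringing both within distance two of $s$, yet $\{u\}$ does not dominate the original graph.

Our contribution is to remove this preparatory step. We leave the solution as it is, and observe that each vertex that the neighbors of $s$ fail to dominate has used up an added edge of its own. Charging one edge to each undominated vertex is a familiar idea in the study of the reinforcement number of a graph (Kok and Mynhardt, 1990). Here it replaces all exchange arguments.

Section 2 states the problem and contains the complete proof. Section 3, which is not needed for that proof, treats connected bipartite graphs and larger values of $D$. Section 4 contains concluding remarks.

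## 2. Problem formulation and complexity

### 2.1. Basic assumptions

Graphs are finite, simple, and undirected. As in Interian et al. (2021), they need not be connected. We write $d_G(u,v)$ for the distance between $u$ and $v$ in $G$, which is infinite if no path joins them, and $d_G(v,X)=\min_{x\in X}d_G(v,x)$. A set $S$ *dominates* a vertex $v$ if $v$ belongs to $S$ or has a neighbor in $S$. It dominates a graph if it dominates all its vertices.

### 2.2. Approach

We consider the decision version of the problem.

**Minimum-cardinality edge addition problem (MinCEAP)**
*Instance:* Graph $G=(V,E)$, proper subset $A\subset V$, integers $D$ and $L$.
*Question:* Is there a set $E'$ of at most $L$ nonedges of $G$ such that $G'=(V,E\cup E')$ satisfies $d_{G'}(v,V\setminus A)\le D$ for all $v\in A$?

Such a set $E'$ is called a *solution*. The only external fact used in this section is that the following textbook problem is NP-complete (Garey and Johnson, 1979, problem GT2).

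**Dominating set problem (DS)**
*Instance:* Graph $H$, integer $k$.
*Question:* Is $H$ dominated by a set of at most $k$ vertices?

### 2.3. Complexity

**Theorem 2.1.** *MinCEAP is NP-complete, even if $D=2$ and $|V\setminus A|=1$.*

*Proof.* The problem is in NP, since a proposed solution can be checked by a breadth-first search from $V\setminus A$.

Given an instance $(H,k)$ of DS, let $G$ be $H$ together with an isolated vertex $s$. Let $A$ be the vertex set of $H$, and set $D=2$ and $L=k$.

If a set of at most $k$ vertices dominates $H$, then joining $s$ to each of them gives a solution.

Conversely, let $E'$ be any solution. Let $N$ be the set of neighbors of $s$ in $G'$, and let $U$ be the set of vertices of $H$ that $N$ does not dominate in $H$. Then $N\cup U$ dominates $H$. Moreover:

- each vertex of $N$ is joined to $s$ by an edge of $E'$, because $s$ is isolated in $G$;
- each vertex of $U$ is joined to $N$ by an edge of $E'$, because it is at distance two from $s$ in $G'$ but has no neighbor in $N$ in $H$.

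These edges are all different, since $\{s\}$, $N$, and $U$ are pairwise disjoint. Hence $|N\cup U|\le |E'|\le k$. □

The intermediate problem of Interian et al. (2021) is the minimum cardinality bounded eccentricity edge addition problem (MCBE). It asks whether at most $p$ new edges can bring every vertex within distance $B$ of a given vertex $s$. This is precisely MinCEAP with $V\setminus A=\{s\}$, $D=B$, and $L=p$, so their Theorem 2.2 has been proved as well.

**Corollary 2.2.** *MCBE is NP-complete, even if $B=2$.*

## 3. Connected graphs and larger distance bounds

The graphs constructed by Interian et al. (2021) are connected and bipartite, although their theorem does not require this. We now recover both properties, for every fixed $D\ge2$. We use the fact that DS is NP-complete on bipartite graphs (Bertossi, 1984).

The construction combines pendant paths, a standard device in distance domination, with paths of three edges leading to $s$, as in Hoffmann et al. (2018, Theorem 2). The analysis selects the far endpoint of each added edge. This is the endpoint that the rerouting lemmas cited in Section 1 retain, but again the solution is never modified.

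**Theorem 3.1.** *For every fixed $D\ge2$, MinCEAP is NP-complete on connected bipartite graphs with $|V\setminus A|=1$.*

*Proof.* Membership in NP was shown above. Let $(H,k)$ be an instance of DS in which $H$ is bipartite, with vertex set $W$. Build $G=(V,E)$ from $H$ as follows.

1. At each $w\in W$, attach a pendant path with $D-2$ edges, and call its far end $t_w$. If $D=2$, then $t_w=w$.
2. Add a vertex $s$. Choose one vertex in each component of $H$, and connect it to $s$ by a path with three edges and two new internal vertices.

Set $A=V\setminus\{s\}$ and $L=k$. The graph $G$ is connected, and it is bipartite because all its cycles lie in $H$. For every $w\in W$, we have $d_G(w,s)\ge3$ and $d_G(t_w,s)\ge D+1$. For $x\in A$, let $\pi(x)=x$ if $x\in W$. Otherwise, let $\pi(x)$ be the vertex of $W$ at which the path containing $x$ is attached.

Suppose that a set of at most $k$ vertices dominates $H$, and join $s$ to each of them. All vertices of $W$ and of the paths in step 2 are now within distance two of $s$. Hence those of the pendant paths are within distance $D$, and we have a solution.

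Conversely, let $E'$ be any solution. From each edge of $E'$, select an endpoint whose distance to $s$ in $G'$ is largest, breaking ties arbitrarily. The selected vertices form a set $X\subseteq A$ with $|X|\le k$. We show that $\pi(X)$ dominates $H$.

Fix $w\in W$ and a shortest path from $t_w$ to $s$ in $G'$. This path has at most $D$ edges, so it uses an edge of $E'$. Let $(x,y)$ be the first such edge, traversed from $x$ to $y$. Since $x$ is strictly farther from $s$ than $y$, we have $x\in X$.

The part of the path from $t_w$ to $x$ lies in $G$, avoids $s$, and has at most $D-1$ edges. If it uses no edge of $H$, then $\pi(x)=w$. Otherwise, it spends $D-2$ edges reaching $w$ and ends after one edge of $H$, so that $\pi(x)=x$ is a neighbor of $w$ in $H$. In both cases $\pi(X)$ dominates $w$. □

The restriction $D\ge2$ is necessary unless $\mathrm{P}=\mathrm{NP}$. For $D=1$, each vertex of $A$ with no neighbor outside $A$ needs one new edge of its own, and these edges suffice.

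## 4. Concluding remarks

The NP-completeness of MinCEAP follows from that of the dominating set problem by adding one vertex and counting edges. Neither the theorem nor this construction is new. What has been simplified is the proof. Compared with Interian et al. (2021), it dispenses with the intermediate problem, the incidence graph, and both exchange arguments. Compared with the earlier uses of the isolated vertex, it dispenses with the reduction to solutions of a special form.

The argument also identifies the source of the difficulty. When a group is completely cut off from a single outside vertex and $D=2$, the minimum number of edges to be added is exactly the domination number of the graph induced by the group.
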